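# On the admissible amount of nonmonotonicity in trust-region approaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much nonmonotonicity the trust-region frameworks of Amini and Rashidi tolerate. Suppose that the iterates in $\mathbb R^n$ and the model Hessians are bounded, that the steps give Cauchy decrease, and that the nonmonotone term exceeds the current function value by at most a prescribed number $\nu_k$. For $n\ge2$ and $r>1$, the gradients tend to zero for all objectives of Hölder smoothness $r$ if and only if $\sum\nu_k<\infty$, or $r\ge n$ and $\nu_k\to0$. For $r>n$, $r\ge2$ and a standard condition on the step length, we also bound the total number of successful iterations with gradient norm at least $\varepsilon$. Only tolerances above a multiple of $\varepsilon^{4(r-1)/(r-n)}$ enter this bound, and the exponent is sharp for $n\ge2$.

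*Keywords:* Unconstrained optimization, trust-region framework, nonmonotone technique, global convergence, critical values.

*AMS Subject Classification 2010:* 90C30, 65K05.

## 1 Introduction

Trust-region methods compute a trial step from a quadratic model and compare the actual reduction with the predicted one. Their central convergence theorem says that the whole sequence of gradients tends to zero [4]. Recent work identifies general conditions on the radius under which monotone methods have this property [8].

Nonmonotone methods measure the actual reduction from a term $A_k\ge f(x_k)$. Common choices are the maximum of recent values, due to Grippo et al. [6], and the average of Zhang and Hager [16], which Mo et al. [7] brought to trust regions. Amini and Rashidi [1] use the nonmonotone ratio for acceptance, and the monotone ratio or a hybrid for the radius. Their main first-order result [1, Theorem 2] gives $\nabla f(x_k)\to0$ for the average with weights bounded away from one.

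In that setting the excesses $A_k-f(x_k)$ are summable. Sachs and Sachs [9] developed a general line search theory around this property. Grapiglia and Sachs [5] allowed nonsummable excesses and bounded the first index at which the gradient is small. Such a bound does not prevent later iterates from returning to points with large gradients. To our knowledge, the condition that excludes these returns has not been determined.

This study determines it. Assume bounded iterates, bounded model Hessians, Cauchy decrease and $A_k-f(x_k)\le\nu_k$.

- If the derivatives of order $n-1$ are locally Lipschitz, with $n\ge2$, then $\nu_k\to0$ at any speed gives $\nabla f(x_k)\to0$. For any lower Hölder exponent, summability is necessary. Both conditions are exact (Theorems 1 and 4).
- For smoothness $r>n$, $r\ge2$, and a step-length condition met by the usual solvers, we count all successful iterations with $\|\nabla f(x_k)\|\ge\varepsilon$. For $\nu_k=1/(k+1)$ there are $O(\varepsilon^{-2}\log(1/\varepsilon))$ of them. For $n\ge2$, the count has the right order for all $\nu_k=(k+1)^{-\beta}$ with $0<\beta\le1$ (Theorems 2 and 5).

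Several ideas are borrowed. Sard's theorem is a standard way to exclude recurrence in stochastic approximation [3]. Tadić and Doucet [11] applied Yomdin's quantitative version [13, 14] to biased stochastic gradient methods with diminishing steps. Their asymptotic exponent agrees with ours when the bias is identified with $\sqrt{\nu_k}$. The staircase functions in Section 4 follow Whitney [12] and Yomdin, and Yuan [15] gave a cycling trust-region example for simple decrease. What is new here is the exact criterion, the count of all nonstationary iterations, and the matching examples.

Section 2 states the algorithm. Section 3 establishes convergence and the iteration count. Section 4 proves sharpness, and Section 5 concludes.

## 2 Algorithmic framework

We minimize $f:\mathbb R^n\to\mathbb R$. Write $g=\nabla f$, $G=\nabla^2f$ when it exists, $f_k=f(x_k)$ and $g_k=g(x_k)$. The trial step $d_k$ approximately solves

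$$\text{Minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\quad\text{subject to }\|d\|\le\Delta_k. \tag{1}$$

With $Pred_k=m_k(0)-m_k(d_k)$, the monotone and nonmonotone ratios are

$$\rho_k=\frac{f_k-f(x_k+d_k)}{Pred_k},\qquad \hat\rho_k=\frac{A_k-f(x_k+d_k)}{Pred_k}.$$

Each trial counts as one iteration.

---

**Algorithm 1: Nonmonotone trust-region framework with a general term**

**Input:** $x_0$, $\Delta_0>0$, $0<\mu_1<\mu_2<1$, $0<\gamma_1<1<\gamma_2$ and $\mathscr I\in\mathbb N\cup\{\infty\}$. Set `Flag` $=0$.

For $k=0,1,\dots$, while $g_k\ne0$:

**Step 1.** Choose a symmetric $B_k$ and a number $A_k\ge f_k$. Compute $d_k$.

**Step 2.** Compute $\rho_k$ and $\hat\rho_k$.

**Step 3 (radius).** Apply the first case that holds.

- If $\rho_k\ge\mu_2$, set $\Delta_{k+1}=\max[\Delta_k,\gamma_2\|d_k\|]$ and increase `Flag` by one.
- If `Flag` $\ge\mathscr I$ and $\hat\rho_k\ge\mu_2$, set $\Delta_{k+1}=\max[\Delta_k,\gamma_2\|d_k\|]$.
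- If $\rho_k\ge\mu_1$, set $\Delta_{k+1}=\Delta_k$.
- Otherwise set $\Delta_{k+1}=\gamma_1\|d_k\|$ and `Flag` $=0$.

**Step 4 (acceptance).** Set $x_{k+1}=x_k+d_k$ if $\hat\rho_k\ge\mu_1$, and $x_{k+1}=x_k$ otherwise.

---

The choices $\mathscr I=\infty$ and $\mathscr I<\infty$ correspond to the two frameworks of [1].

**Definition 1.** An iteration is *successful* if its step is accepted. A sequence $\nu_k\ge0$ is a *tolerance* for the run if $A_k-f_k\le\nu_k$ at every successful iteration.

Section 3 uses only the following properties of the algorithm.

**(P1)** If $\rho_k\ge\mu_1$, the iteration is successful and $\Delta_{k+1}\ge\Delta_k$. If $\rho_k\ge\mu_2$, then also $\Delta_{k+1}\ge\gamma_2\|d_k\|$.

**(P2)** Always $\Delta_{k+1}\ge\gamma_1\|d_k\|$, with equality at unsuccessful iterations.

**(P3)** At a successful iteration, $f_{k+1}\le f_k-\mu_1Pred_k+\nu_k$.

**Remark 1.** The listings in [1] return to Step 1 from the last case of Step 3, without testing acceptance. That version also satisfies (P1)–(P3), as does the traditional radius update based on $\hat\rho_k$. Section 3 therefore covers both.

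**Remark 2.** The average term starts from $C_0=f_0$ and $Q_0=1$. Numbering the accepted points consecutively, it is given by

$$Q_{j+1}=\eta_jQ_j+1,\qquad Q_{j+1}C_{j+1}=\eta_jQ_jC_j+f_{j+1}.$$

Acceptance gives $f_{j+1}\le C_{j+1}\le C_j$, and

$$C_{j+1}-f_{j+1}=(Q_{j+1}-1)(C_j-C_{j+1}).$$

If $f$ is bounded below and $\eta_j\le\eta_{\max}<1$, the $Q_j$ are bounded, so there is a summable tolerance. On the other hand, any term $R_k\ge f_k$ can be given any prescribed tolerance by taking $A_k=\min[R_k,f_k+\nu_k]$.

## 3 Global convergence properties

We consider infinite runs, since a finite run ends at a stationary point. The assumptions are as follows.

**(H1)** The function $f$ is continuously differentiable, and the iterates lie in a closed ball $\Omega$.

**(H2)** $\|B_k\|\le\kappa_{\rm umh}$ for all $k$.

**(H3)** For some $\kappa_{\rm mdc}\in(0,1)$ and all $k$,

$$Pred_k\ge\kappa_{\rm mdc}\|g_k\|\min\left[\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right].$$

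The analysis in [1] uses a bounded level set, which implies the boundedness in (H1) for the terms considered there. Let $\Omega'$ be the ball concentric with $\Omega$ whose radius is larger by one.

For real $r>1$, write $r=q+\alpha$ with $q\in\mathbb N$ and $0<\alpha\le1$. The class $\mathcal C^r$ consists of the $C^q$ functions whose derivatives of order $q$ are locally $\alpha$-Hölder. Thus $\mathcal C^n=C^{n-1,1}\supset C^n$ for $n\ge2$. We write $\|f\|_r$ for the usual $C^{q,\alpha}$ norm on $\Omega'$.

A *critical value* is the value of $f$ at a stationary point. We use two published results.

**(S)** The critical values of a $C^n$ function of $n$ variables have measure zero [10]. For $n\ge2$, the same holds in $\mathcal C^n$ [2].

**(Y)** Let $P$ be a polynomial of degree at most $q$ in $n$ variables. Its values at those points of a ball of radius $t$ where $\|\nabla P\|\le b$ can be covered by $N(n,q)$ intervals of length $bt$. The number $N(n,q)$ depends only on $n$ and $q$; see [13] and [14, Chapter 1].

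The first lemma is the usual statement about short steps.

**Lemma 1.** *Suppose that (H1)–(H3) hold. For each $\varepsilon>0$ there is $\delta\in(0,\varepsilon/\kappa_{\rm umh}]$ such that $\|g_k\|\ge\varepsilon$ and $\|d_k\|\le\delta$ imply $\rho_k\ge\mu_2$. Moreover,*

$$\Delta_{k+1}\ge\min[\Delta_k,\gamma_1\delta]\quad\text{whenever }\|g_k\|\ge\varepsilon, \tag{2}$$

*and infinitely many iterations are successful.*

*Proof.* Let $\omega$ be the modulus of continuity of $g$ on $\Omega'$, and take $\delta\le\min[1,\varepsilon/\kappa_{\rm umh}]$. For the steps in question, $Pred_k\ge\kappa_{\rm mdc}\varepsilon\|d_k\|$ and

$$|f(x_k+d_k)-m_k(d_k)|\le\left(\omega(\delta)+\tfrac12\kappa_{\rm umh}\delta\right)\|d_k\|.$$

Hence $|\rho_k-1|\le1-\mu_2$ if $\delta$ is small enough. Inequality (2) follows from (P1) and (P2).

If all late iterations were unsuccessful, then $g_k$ would be eventually constant and nonzero, while $\Delta_k\to0$ by (P2). This contradicts (2). □

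The next lemma shows that, for a vanishing tolerance, the function values can oscillate only through critical values.

**Lemma 2.** *Suppose that (H1)–(H3) hold and $\nu_k\to0$. Let $\liminf f_k<v<\limsup f_k$. Then there is a subsequence of iterates with $f_{k+1}>f_k$ that converges to a stationary point $x_*$ with $f(x_*)=v$.*

*Proof.* Infinitely many $k$ satisfy $f_k\le v<f_{k+1}$. For these indices, (P3) gives

$$0<f_{k+1}-f_k\le\nu_k-\mu_1Pred_k.$$

Along them, therefore, $f_k\to v$, $Pred_k\to0$ and $\rho_k<0$.

If $\|g_k\|\ge\varepsilon$ at such an index, Lemma 1 gives $\Delta_k\ge\|d_k\|>\delta$. Hence $Pred_k\ge\kappa_{\rm mdc}\varepsilon\delta$, which can happen only finitely often. Thus $g_k\to0$ along these indices, and any convergent subsequence has the stated properties. □

Once the values converge, the classical argument of [4, Section 6.4] applies.

**Lemma 3.** *Suppose that (H1)–(H3) hold, $\nu_k\to0$ and $\{f_k\}$ converges. Then $Pred_k\to0$ along the successful iterations, and $g_k\to0$.*

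*Proof.* The first claim follows from (P3). Fix $\varepsilon>0$ and take $\delta$ from Lemma 1. By (H3), all late successful iterations with $\|g_k\|\ge\varepsilon$ have $\Delta_k\le\delta$, and hence $\rho_k\ge\mu_2$. Consequently,

$$f_k-f_{k+1}\ge\mu_2\kappa_{\rm mdc}\varepsilon\|x_{k+1}-x_k\| \tag{3}$$

for all large $k$ with $\|g_k\|\ge\varepsilon$. At unsuccessful iterations, (3) is trivial.

If $\|g_k\|\ge\varepsilon$ for all large $k$, then (2) and (H3) keep $Pred_k$ away from zero, which is impossible.

Suppose now that $\|g_k\|\ge2\varepsilon$ infinitely often. For each such $k$, let $l>k$ be the first index with $\|g_l\|<\varepsilon$. Summing (3) gives

$$\|x_k-x_l\|\le\frac{f_k-f_l}{\mu_2\kappa_{\rm mdc}\varepsilon}\to0.$$

Since $\|g_k-g_l\|\ge\varepsilon$, this contradicts the uniform continuity of $g$ on $\Omega$. □

We can now state the global convergence theorem.

**Theorem 1.** *Suppose that (H1)–(H3) hold, together with one of the following conditions.*

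1. *$\sum\nu_k<\infty$.*
2. *$\nu_k\to0$, and the critical values of $f$ contain no open interval. The latter holds if $n=1$ or $f\in\mathcal C^n$.*
3. *$\nu_k\to0$, $f\in C^{\max[2,n-1]}$, and $B_k\succeq\lambda I$ for some $\lambda>0$ and all $k$.*

*Then $\{f_k\}$ converges and $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By Lemma 3, it suffices to prove that $\{f_k\}$ converges.

**Case 1.** The sequence $f_k+\sum_{j\ge k}\nu_j$ is nonincreasing and bounded below, so $\{f_k\}$ converges.

**Case 2.** Apply Lemma 2. The last assertion of the condition is (S).

**Case 3.** By Case 2, we may assume $n\ge2$. Suppose that $\{f_k\}$ does not converge, and take $v$ and the subsequence from Lemma 2. Since $Pred_k>0$, we have $-g_k^Td_k\ge\frac\lambda2\|d_k\|^2$. Thus $d_k\to0$ along the subsequence. Taylor's theorem and $f_{k+1}>f_k$ give

$$d_k^TG(\zeta_k)d_k\ge\lambda\|d_k\|^2$$

for some $\zeta_k\in[x_k,x_{k+1}]$. Hence $G(x_*)\ne0$.

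Near any stationary point with nonzero Hessian, rotate coordinates so that $\partial_{nn}f\ne0$. Put $q=\max[2,n-1]$. The equation $\partial_nf=0$ locally defines a $C^{q-1}$ graph $x=(y,\phi(y))$, which contains all nearby stationary points. The function $\tilde f(y)=f(y,\phi(y))$ has gradient $(\nabla_yf)(y,\phi(y))$. It is therefore a $C^q$ function of $n-1$ variables, and its critical values have measure zero by (S).

Countably many such neighborhoods cover the stationary points with nonzero Hessian. The values of $f$ at those points thus have measure zero. This is a contradiction, because $v$ was arbitrary in an open interval. □

By Remark 2, Case 1 contains [1, Theorem 2]. Cases 2 and 3 remove summability, and they require neither monotonicity nor convergence of $\{A_k\}$ as a hypothesis.

For a quantitative result we add a condition on the step length.

**(H4)** $\|d_k\|\ge\min[\Delta_k,\kappa_{\rm sl}\|g_k\|]$ for some $\kappa_{\rm sl}>0$ and all $k$.

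Exact, Cauchy and Steihaug–Toint steps satisfy (H4) with $\kappa_{\rm sl}=1/\kappa_{\rm umh}$. In Lemmas 4 and 5 and Theorem 2, the constants depend only on $n$, $r$, the radius of $\Omega$, a bound on $\|f\|_r$, $\Delta_0$, and the constants in the algorithm and in (H2)–(H4).

**Lemma 4.** *Suppose that (H1)–(H4) hold and $f\in\mathcal C^r$ with $r\ge2$. There is $\kappa>0$ such that every successful iteration satisfies*

$$f_{k+1}\le f_k-\kappa\|g_k\|^2+\nu_k. \tag{4}$$

*Proof.* Let $L>0$ bound both $\|g\|$ and the Lipschitz constant of $g$ on $\Omega'$. Set

$$\kappa_1=\min\left[\frac1L,\ \kappa_{\rm sl},\ \frac{\gamma_2-1}{L},\ \frac{\kappa_{\rm mdc}(1-\mu_2)}{L+\kappa_{\rm umh}}\right].$$

If $\|d_k\|<\kappa_1\|g_k\|$, then $Pred_k\ge\kappa_{\rm mdc}\|g_k\|\|d_k\|$, and the model error is at most $\frac12(L+\kappa_{\rm umh})\|d_k\|^2$. Hence $\rho_k\ge\mu_2$. Also $\|d_k\|=\Delta_k$ by (H4). Therefore

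$$\Delta_{k+1}\ge\gamma_2\Delta_k,\qquad \|g_{k+1}\|\le(1+L\kappa_1)\|g_k\|\le\gamma_2\|g_k\|.$$

If instead $\|d_k\|\ge\kappa_1\|g_k\|$, then

$$\Delta_{k+1}\ge\gamma_1\|d_k\|,\qquad \|g_{k+1}\|\le(L+1/\kappa_1)\|d_k\|.$$

By induction, $\Delta_k\ge\kappa_2\|g_k\|$ for all $k$, where $\kappa_2=\min[\Delta_0/L,\ \gamma_1/(L+1/\kappa_1)]$. Now (H3) and (P3) give (4). □

For $r>n$, define

$$\sigma=\frac{4(r-1)}{r-n}\ge4.$$

By (4), an uphill step with $\nu_k\le\delta$ passes only through values in the compact set

$$E_\delta=\{f(x)+s:\ x\in\Omega,\ \kappa\|g(x)\|^2\le\delta,\ 0\le s\le\delta\}.$$

The following estimate of its Lebesgue measure $|E_\delta|$ is Yomdin's argument.

**Lemma 5.** *If $f\in\mathcal C^r$ with $r\ge2$ and $r>n$, then $|E_\delta|\le C\delta^{2/\sigma}$ for $0<\delta\le1$.*

*Proof.* Put $t=\delta^{1/(2r-2)}$. Then $\sqrt\delta=t^{r-1}$ and $\delta\le t^r$. Cover $\Omega$ by $O(t^{-n})$ balls of radius $t$ with centers in $\Omega$. On each ball, the Taylor polynomial $P$ of degree $q$ satisfies

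$$|f-P|=O(t^r),\qquad \|g-\nabla P\|=O(t^{r-1}).$$

The points with $\kappa\|g\|^2\le\delta$ therefore have $\|\nabla P\|=O(t^{r-1})$. By (Y), each ball contributes to $E_\delta$ a set covered by $N(n,q)$ intervals of length $O(t^r)$. The total measure is $O(t^{r-n})=O(\delta^{2/\sigma})$. □

Let $\mathcal N(\varepsilon)$ be the number of successful iterations in the entire run with $\|g_k\|\ge\varepsilon$.

**Theorem 2.** *Suppose that (H1)–(H4) hold and $f\in\mathcal C^r$ with $r\ge2$ and $r>n$. There are $c,C>0$ such that, for every tolerance and every $0<\varepsilon\le1$,*

$$\mathcal N(\varepsilon)\le\frac{C}{\varepsilon^2}\Bigg(1+\sum_{k:\ \nu_k>c\varepsilon^\sigma}\nu_k\Bigg). \tag{5}$$

*In particular, if $\bar\nu=\limsup\nu_k<c$, then $\limsup\|g_k\|\le(\bar\nu/c)^{1/\sigma}$.*

*Proof.* Let $\delta=c\varepsilon^\sigma$. By Lemma 5, we can fix $c\le1$ so that both $\delta$ and $|E_\delta|$ are at most $\kappa\varepsilon^2/4$. Let $f(\Omega)=[f_{\min},f_{\max}]$, and define on this interval

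$$\Phi(v)=\big|[f_{\min},v]\setminus E_\delta\big|.$$

The function $\Phi$ is nondecreasing and $1$-Lipschitz. For all $a,b$ in the interval, it satisfies

$$\Phi(b)-\Phi(a)\le b-a+|E_\delta|. \tag{6}$$

Put $\tilde\nu_k=\nu_k$ if $\nu_k>\delta$, and $\tilde\nu_k=0$ otherwise. At every iteration,

$$\Phi(f_{k+1})-\Phi(f_k)\le\tilde\nu_k.$$

Indeed, this is clear if $f_{k+1}\le f_k$ or $\nu_k>\delta$. In the remaining case, (4) gives $[f_k,f_{k+1}]\subset E_\delta$, so $\Phi$ does not change.

At a successful iteration with $\|g_k\|\ge\varepsilon$, (4) and (6) give the stronger estimate

$$\Phi(f_{k+1})-\Phi(f_k)\le\nu_k-\kappa\varepsilon^2+|E_\delta|\le\tilde\nu_k-\tfrac12\kappa\varepsilon^2.$$

Summing over $k$ and using $0\le\Phi\le f_{\max}-f_{\min}$ proves (5).

If $c\varepsilon^\sigma>\bar\nu$, the sum in (5) has finitely many terms. By Lemma 1, every iterate is the starting point of a successful iteration. Hence $\|g_k\|<\varepsilon$ for all large $k$, and the last claim follows. □

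We end the section with second-order convergence. Let $\tau_k$ be the smallest eigenvalue of $B_k$.

**(H5)** $f\in C^2$, and $\|G(x_k)-B_k\|\to0$ whenever $g_k\to0$.

**(H6)** For some $\kappa_{\rm sod}>0$, whenever $\tau_k<0$ we have $\|d_k\|=\Delta_k$ and $Pred_k\ge\kappa_{\rm sod}|\tau_k|\min[\tau_k^2,\Delta_k^2]$.

The requirement $\|d_k\|=\Delta_k$ is additional to those in [1]. Exact solutions of (1) satisfy it.

**Theorem 3.** *Suppose that the assumptions of Theorem 1 hold, together with (H5) and (H6). Then every limit point of an infinite run is a second-order stationary point.*

*Proof.* By Theorem 1, $g_k\to0$. Suppose that the Hessian at a limit point $x_*$ has an eigenvalue $-2\lambda<0$. There is a ball $U$ of radius $t$ about $x_*$ such that $\tau_k\le-\lambda$ for all large $k$ with $x_k\in U$. We consider only these indices.

By (H5), (H6) and Taylor's theorem, there is $\delta\in(0,\lambda]$ such that $\Delta_k\le\delta$ implies $\rho_k\ge\mu_2$ for large $k$. We may also require $\delta\gamma_2/(\gamma_2-1)<t/2$.

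By Lemma 3 and (H6), late successful iterations have $\Delta_k\le\gamma_1\delta$. Thus no late radius lies in $(\gamma_1\delta,\delta]$. A radius above $\delta$ would cause consecutive rejections, each multiplying it by $\gamma_1$, until it entered that interval. Hence all late iterations in $U$ have $\Delta_k\le\delta$ and $\Delta_{k+1}\ge\gamma_2\Delta_k$.

Start from a late iterate within $t/2$ of $x_*$. The consecutive steps taken from points of $U$ have total length at most $\delta\gamma_2/(\gamma_2-1)<t/2$. The run therefore stays in $U$, where its radii are bounded and grow geometrically. This is a contradiction. □

## 4 Worst-case examples

In this section $n\ge2$, and Algorithm 1 is taken as stated above, with any fixed parameters. We first reduce the construction of a run to that of a scalar sequence.

**Definition 2.** Let $F\in C^1$ have support in the open unit ball. A *bowl* of $F$ is a closed ball $\|y-z\|\le t$, inside the unit ball, on which

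$$F(y)=v+\tfrac h2\|y-z\|^2,\qquad 0<h\le\tfrac12.$$

Its *bottom* is $v$ and its *depth* is $ht^2/2$. A number $w\in(v,v+ht^2/2]$ is a *level* of this bowl, with *cost* $\pi=h(w-v)$.

On the sphere in the bowl where $F=w$, we have $\|\nabla F\|^2=2\pi$.

**Lemma 6.** *There are an integer $K\ge2$ and $R>0$, depending only on $\gamma_1$ and $\gamma_2$, with the following property. Let $i_0$ be an integer. For each $k$, let $w_k$ be a level of some bowl of $F$, with cost $\pi_k$, and let $A_k\ge w_k$. Suppose that*

$$w_{k+1}\le A_k-\pi_k\ \text{ for all }k,\qquad w_{k+1}\le w_k-\pi_k\ \text{ for }k\not\equiv i_0\pmod K. \tag{7}$$

*Then there are a sum $f$ of $K$ translates of $F$ with disjoint supports, and a run on $f$ with these $A_k$ and $\Delta_0=2R$, such that*

$$\|x_k\|\le R,\qquad f_k=w_k,\qquad \|g_k\|^2=2\pi_k.$$

*Every iteration is successful, $0\prec B_k\preceq2I$, and $d_k$ solves (1) exactly. In particular, (H1)–(H4) hold with fixed constants.*

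*Proof.* Choose $\gamma\in(1,\gamma_2)$, and then $K\ge2$ with $1+\gamma<\gamma_1(\gamma^{K-1}-1)$. For a unit vector $e$, put

$$a_i=\Lambda(-\gamma)^ie\quad(0\le i<K),\qquad a_K=a_0,\qquad \ell_i=\|a_{i+1}-a_i\|.$$

Then $\ell_{i+1}<\gamma_2\ell_i$ for $i\le K-2$, and $\ell_0<\gamma_1\ell_{K-1}$. Take $\Lambda$ so large that $a_0,\dots,a_{K-1}$ are at least $4$ apart and

$$\ell_{i+1}+2\le\gamma_2(\ell_i-2)\quad(i\le K-2),\qquad \ell_0+2\le\gamma_1(\ell_{K-1}-2). \tag{8}$$

Set $f(x)=\sum_{i<K}F(x-a_i)$ and $R=1+\max_i\|a_i\|$.

Let $i(k)\in\{0,\dots,K-1\}$ be congruent to $k-i_0-1$ modulo $K$. Let $S_k$ be the sphere of level $w_k$ in the prescribed bowl, translated by $a_{i(k)}$. Denote its center by $z_k$, its radius by $t_k$ and the curvature of its bowl by $h_k$. We seek points $x_k\in S_k$ such that $d_k=x_{k+1}-x_k$ satisfies

$$g_k^Td_k=-\|g_k\|^2. \tag{9}$$

Given $x_{k+1}\in S_{k+1}$, write $x_k=z_k+y$ with $\|y\|=t_k$. Then $g_k=h_ky$, and (9) becomes

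$$y^T(x_{k+1}-z_k)=(1-h_k)t_k^2.$$

This equation has a solution on the sphere, because $n\ge2$ and $\|x_{k+1}-z_k\|\ge2>t_k$. Backward recursion thus solves any finite initial part of (9). Compactness of $\prod_kS_k$ gives a sequence satisfying (9) for every $k$.

Define

$$B_k=I-\frac{d_kd_k^T}{\|d_k\|^2}+\frac{g_kg_k^T}{\|g_k\|^2}.$$

By (9), $0\prec B_k\preceq2I$ and $B_kd_k=-g_k$. Hence $d_k$ is the unconstrained minimizer of $m_k$, and $Pred_k=\|g_k\|^2/2=\pi_k$. By (7), $\hat\rho_k\ge1$ for all $k$, and $\rho_k\ge1$ whenever $i(k)\ne K-1$.

It remains to check that the steps are feasible. We have $\|d_0\|\le2R$, and $\|d_k\|$ differs from $\ell_{i(k)}$ by at most $2$. Inductively, (8) gives $\Delta_{k+1}\ge\|d_{k+1}\|$: use (P1) if $i(k)\ne K-1$, and (P2) otherwise. □

Adding a smooth coercive function that vanishes on $\|x\|\le R+1$ leaves these runs unchanged. All examples below can therefore be given bounded level sets.

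Fix a smooth function $F_0$ with a bowl of bottom $0$, curvature $h=\frac12$ and depth $w^*\le\frac14$. We call it the *main bowl*. Its level $w$ has cost $w/2$ and gradient norm $\sqrt w$. Choose $F_0$ and a closed cube $Q_0$ so that the support of $F_0$ and $Q_0$ are disjoint subsets of the open unit ball.

**Lemma 7.** *There are functions $F$, supported in the open unit ball and having the main bowl, of each of the following kinds.*

1. *$F\in\mathcal C^r$ for all $1<r<n$, and every open subinterval of $(0,1)$ contains levels of arbitrarily small cost.*
2. *Given $r>n$ and a small $t=2^{-p}$ with $p\in\mathbb N$, the function $F$ is smooth, $\|F\|_r\le C$, and every $w\in(0,t^{r-n}]$ is a level of cost at most $Ct^{2r-2}$. Here $C$ does not depend on $p$.*

*Proof.* Let $0<\theta_l\le\frac12$. Starting from $Q_0$, split each cube of generation $l-1$ into $2^n$ equal subcubes. Shrink each subcube about its center by the factor $1-\theta_l$ to obtain generation $l$. The side lengths $s_l$ are comparable to $2^{-l}$, with constants depending only on $Q_0$ and a bound for $\sum\theta_l$.

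For each new cube $Q$, take a smooth cutoff $\chi_Q$ that equals one on $Q$ and is supported in the interior of the unshrunk subcube. We can arrange that its derivatives of order $j$ are $O((\theta_ls_{l-1})^{-j})$. Give the children of each cube the distinct labels $e(Q)=0,\dots,2^n-1$, and put

$$F_l=2^{-nl}\sum_{Q\text{ of generation }l}e(Q)\chi_Q.$$

The supports in this sum are disjoint. Interpolating between derivative bounds of consecutive integer orders gives

$$\|F_l\|_r\le C\,2^{(r-n)l}\theta_l^{-r}. \tag{10}$$

The sum $F_1+\dots+F_l$ is constant on each cube of generation $l$. These constants are exactly the numbers $j2^{-nl}$ with $0\le j<2^{nl}$.

**Part 1.** Take $\theta_l=1/(2l^2)$. By (10), $\sum_{l\ge0}F_l$ converges in every $\mathcal C^r$ with $1<r<n$.

In each cube of generation $l\ge1$, choose a small ball about its center that misses the supports of its children's cutoffs. These balls are pairwise disjoint, and on each of them the sum is constant, equal to the corresponding $j2^{-nl}$.

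In each ball add a smooth bump that is a small positive multiple of the squared distance to the center near that center. Choose its $C^n$ norm below $2^{-2nl}$. The resulting series converges in $C^n$ and creates bowls whose bottoms are dense in $[0,1]$. Levels just above these bottoms have arbitrarily small cost.

**Part 2.** For $1\le l\le p$, take $\theta_l=\frac12\,2^{-(r-n)(p-l)/(2r)}$. The sum of these numbers is bounded independently of $p$. By (10),

$$\Big\|t^{r-n}\sum_{l=1}^pF_l\Big\|_r\le C\sum_{l=1}^p2^{-(r-n)(p-l)/2}=O(1).$$

The function inside the norm takes the values $jt^r$, $0\le j<t^{-n}$, on the cubes of generation $p$.

Fix a smooth function $b$, supported in $\|y\|<\frac12$, with $b(y)=16\|y\|^2$ for $\|y\|\le\frac14$. Add $F_0$, and add $t^rb((y-z)/s_p)$ in each cube of generation $p$, where $z$ is its center. These last terms have disjoint supports, and their sum has norm $O(1)$.

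They create bowls of depth $t^r$ and curvature $h=32t^r/s_p^2=O(t^{r-2})$. Since $r>2$, we have $h\le\frac12$ for large $p$. The levels of these bowls cover $(0,t^{r-n}]$, with costs at most $ht^r=O(t^{2r-2})$. □

We can now give the exact range of validity of the convergence theorem.

**Theorem 4.** *Let $n\ge2$ and $r>1$, and let $\{\nu_k\}$ be any nonnegative sequence. The following statements are equivalent.*

(a) *$\lim\|g_k\|=0$ for every $f\in\mathcal C^r$ and every infinite run with tolerance $\{\nu_k\}$ that satisfies (H1)–(H3).*

(b) *Either $\sum\nu_k<\infty$, or $r\ge n$ and $\nu_k\to0$.*

*The equivalence persists if (a) is restricted to positive definite $B_k$ and exact solutions of (1).*

*Proof.* Theorem 1 shows that (b) implies (a). If (b) fails, one of the following cases occurs. In both we apply Lemma 6 with $A_k=w_k+\nu_k$.

**Case 1: $\limsup\nu_k>0$.** Choose $i_0$ and $\bar w\in(0,w^*]$ such that $\nu_k\ge\bar w$ for infinitely many $k\equiv i_0\pmod K$. Use only the main bowl of $F=F_0$. Set $w_0=\bar w$. Set $w_{k+1}=\bar w$ at those indices, and $w_{k+1}=w_k/2$ at all others. Then (7) holds, and $\|g_k\|^2=\bar w$ infinitely often.

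**Case 2: $r<n$ and $\sum\nu_k=\infty$.** Take $F$ from Lemma 7, Part 1. Choose a residue $i_0$ on which the series diverges. Let $\nu'_k=\nu_k$ for $k\equiv i_0\pmod K$, and $\nu'_k=0$ otherwise. Condition (7) becomes

$$w_{k+1}\le w_k-\pi_k+\nu'_k.$$

Suppose that $w_{k_1}=w^*$ in the main bowl. We show how to return to this level at a later index. Choose $k_2$ with $\sum_{k_1<k<k_2}\nu'_k\ge w^*$, and define

$$u_{k_1+1}=w^*/2,\qquad u_{k+1}=\min[u_k+\nu'_k,\ 2w^*].$$

Put $\eta=w^*/(4(k_2-k_1))$ and $\bar u_k=u_k-2(k-k_1-1)\eta$. Then $\bar u_{k_2}\ge w^*$, and $(\bar u_k-\eta,\bar u_k)\subset(0,1)$ for $k_1<k<k_2$.

For each such $k$, choose a level $w_k$ in this interval with cost at most $\eta$. Set $w_{k_2}=w^*$ in the main bowl. We have $w_{k_1+1}<w^*/2=w_{k_1}-\pi_{k_1}$, and for $k_1<k<k_2$,

$$w_{k+1}\le\bar u_{k+1}\le\bar u_k+\nu'_k-2\eta\le w_k-\pi_k+\nu'_k.$$

Starting with $k_1=0$ and repeating this construction gives a run with $\|g_k\|^2=w^*$ infinitely often. □

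In particular, for $n\ge3$, twice continuous differentiability alone admits no nonsummable tolerance. The same construction shows that the exponent in Theorem 2 cannot be lowered.

**Theorem 5.** *Let $r>n\ge2$. There is a constant $C$, depending only on $n$, $r$, $\gamma_1$ and $\gamma_2$, with the following property. For every sufficiently small $\varepsilon>0$ and every nonincreasing nonnegative sequence $\{\nu_k\}$, there are a smooth $f$ with $\|f\|_r\le C$ and a run as in Lemma 6, with tolerance $\{\nu_k\}$, such that*

$$\mathcal N(\varepsilon)\ge\frac1{5K\varepsilon^2}\sum_{k:\ C\varepsilon^\sigma\le\nu_k\le\varepsilon^2}\nu_k\ -\ 1. \tag{11}$$

*Proof.* Use Lemma 7, Part 2, with the largest $p$ for which $t^{r-n}\ge2\varepsilon^2$. Every number in $(0,2\varepsilon^2]$ is then a level of a small bowl, with cost at most $\bar\pi=C_1\varepsilon^\sigma$ for a fixed $C_1$. For small $\varepsilon$, it is also a level of the main bowl. Take $C\ge2KC_1$ large enough to bound $\|f\|_r$, and set $A_k=w_k+\nu_k$.

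The indices in the sum (11) form an interval $J$, which we may assume nonempty. Put $i_0=\min J$. Consider the blocks of $K$ iterations that start at the indices $k\in J$ with $k\equiv i_0\pmod K$.

Set $w_0=\varepsilon^2/2$. Outside the blocks, use the main bowl and set $w_{k+1}=w_k/2$. At the start $k$ of a block, take $w_k$ in a small bowl and proceed as follows.

- If $w_k<\varepsilon^2$, set $w_{k+i}=w_k+\nu_k-i\bar\pi$ for $1\le i\le K$, using small bowls within the block. This *climbing block* gains at least $\nu_k/2$.
- If $w_k\ge\varepsilon^2$, set $w_{k+i}=2^{1-i}\varepsilon^2$ for $1\le i\le K$, using the main bowl for $i<K$. This *visiting block* has $\|g_{k+1}\|=\varepsilon$.

All levels lie in $(0,2\varepsilon^2]$, and (7) holds.

Over consecutive climbing blocks, the values $\nu_k$ at their starts sum to at most $4\varepsilon^2$. At the start of a visiting block, $\nu_k\le\varepsilon^2$. If there are $V$ visiting blocks, the sum over all starts is therefore at most $5\varepsilon^2(V+1)$. By monotonicity, that sum is at least $K^{-1}\sum_{k\in J}\nu_k$. Since $\mathcal N(\varepsilon)\ge V$, (11) follows, also when the sum is infinite. □

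Evaluating the sums in (5) and (11), and using $\sigma>2$, gives the following sharp orders.

**Corollary 1.** *Let $r>n\ge2$. Consider runs satisfying (H1)–(H4), with the constants on which Theorem 2 depends fixed so as to admit the runs of Theorem 5. As $\varepsilon\to0$ or $\nu\to0$, the worst-case orders are as follows.*

| Tolerance | Quantity | Worst-case order |
|---|---|---|
| $\nu_k=1/(k+1)$ | $\mathcal N(\varepsilon)$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $\nu_k=(k+1)^{-\beta}$, $0<\beta<1$ | $\mathcal N(\varepsilon)$ | $\varepsilon^{-2-\sigma(1-\beta)/\beta}$ |
| $\nu_k=\nu$ | $\limsup_k\lVert g_k\rVert$ | $\nu^{(r-n)/(4(r-1))}$ |

The final example concerns the maximum term.

**Example 1.** Let $A_k=\max_{0\le j\le\min[k,N]}f_{k-j}$ with $N\ge K-1$. Take $F=F_0$ and $i_0=K-1$, and use the main bowl with

$$w_{jK}=\tfrac12w^*(1+2^{-j}),\qquad w_{jK+i}=2^{-j-i-1}w^*\quad(1\le i<K).$$

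For $k\not\equiv K-1\pmod K$, we have $w_{k+1}\le w_k/2$. For $k=jK+K-1$,

$$A_k-w_{k+1}\ge w_{jK}-w_{(j+1)K}=2^{-j-2}w^*\ge\pi_k.$$

Thus (7) holds, and $\|g_{jK}\|^2\ge w^*/2$ for every $j$.

For the values $\gamma_1=\frac14$ and $\gamma_2=3$ used in [1], one can take $\gamma=2$ and $K=5$. The memory $N=10$ used there is therefore covered. So, for Algorithm 1 as stated here, the extension of $\lim\|g_k\|=0$ to the maximum term, asserted at the end of [1, Section 3], needs a further hypothesis. For $f\in\mathcal C^n$, truncating the term as in Remark 2 with any $\nu_k\to0$ restores convergence.

## 5 Conclusion

With bounded iterates, bounded model Hessians and Cauchy decrease, the admissible amount of nonmonotonicity in dimension $n\ge2$ depends on whether the smoothness reaches $n$. If it does, every vanishing tolerance drives the gradients to zero. If it does not, only summable tolerances guarantee this. For smoothness above $n$ and steps satisfying (H4), tolerances below a sharp power of $\varepsilon$ do not enter the bound on the number of successful iterations with $\|g_k\|\ge\varepsilon$.

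The matrices in our examples are positive definite, but not uniformly so. Case 3 of Theorem 1 shows that uniform positive definiteness saves a derivative for $n\ge3$. We have not determined whether that smoothness requirement is sharp.
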